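# THE RUNGE PHENOMENON FOR ADAPTIVE SPLINE ESTIMATES

Claude

*Autonomous unpublished manuscript*

**I.** Let a function $f$ on $[0,1]$ be observed in the model

$$y_i=f(x_i)+\sigma\xi_i,\qquad x_i=(2i-1)/(2n),\qquad i=1,\dots,n, \tag{1}$$

with independent standard Gaussian $\xi_i$ and known $\sigma>0$. We assume that $f$ lies in
$$\mathcal W=\{f:\ \|D^qf\|^2\le P,\ \|f\|^2\le V\},$$
where $\|\cdot\|$ is the norm of $L_2(0,1)$. The integer $q\ge1$ and the numbers $P,V>0$ are fixed but unknown. An estimate $\hat f$ can be judged by the *integrated loss* $\|\hat f-f\|^2$ or by the *design loss* $\|\hat f-f\|_n^2$, where $\|u\|_n^2=n^{-1}\sum u(x_i)^2$. For either loss, we call it asymptotically minimax (a.m.) if the ratio of its maximal risk over $\mathcal W$ to the minimax risk tends to one.

Building on Pinsker's theorem [2], Nussbaum [3] found the sharp asymptotics of the integrated risk for known $q$ and $P$. Speckman [4] treated unknown $P$ for the design loss. Golubev and Nussbaum [1] let an unbiased risk estimate choose both the bandwidth and the order of a spline, each from $1,\dots,n$. They proved that the result is a.m. for the design loss, for all $q$ and $P$. Their estimate, however, is a function on the whole interval. How good is it away from the design points?

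The later theory, as far as we know, does not answer this. Oracle inequalities such as Kneip's [5] concern the design loss. For the integrated loss one usually works with orthogonal series [6], or admits only models on which the two norms are comparable [7]. For polynomials on our grid, comparability ends at degree of order $\sqrt n$: a polynomial of degree $k$ that is bounded by one on the grid can reach $\exp(ck^2/n)$ elsewhere [8], [9], [10]. The family in [1] extends all the way to polynomial interpolation.

On the other hand, large models are rarely chosen. For nested projections, an excess of $k$ dimensions is governed by $\mathbf P\{\chi_k^2>2k\}$, whose exponent is $(1-\log2)/2$ per dimension (cf. [11]). Thus two exponential effects compete. Rare large losses of interpolating estimates are also studied in [12], for high-dimensional linear regression.

We determine the outcome of this competition in the model (1). For every $f\in\mathcal W$, the integrated risk of the estimate in [1, Theorem 1] is $(3.21\ldots)^{n+o(n)}$. If the order is restricted to at most $\theta n$, there is a sharp threshold $\theta_*=0.1095\ldots$. Below it the estimate is a.m. for the integrated loss, for all $q$ and $P$. Above it the risk grows exponentially, and we find the exponent. In particular, the admissible orders go far beyond $\sqrt n$.

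**II.** For $1\le\beta\le n$, let $S_n^\beta$ be the space of natural splines of degree $2\beta-1$ with knots $x_i$. We call $\beta$ the order. Outside $[x_1,x_n]$ these splines are polynomials of degree less than $\beta$, and $S_n^n$ consists of the polynomials of degree less than $n$.

The Demmler–Reinsch basis $\varphi_1^\beta,\dots,\varphi_n^\beta$ [13] is orthonormal for $\|\cdot\|_n$ and diagonalizes $\|D^\beta s\|^2$, with eigenvalues in increasing order. With $Y=(y_1,\dots,y_n)$, put

$$f_n(\cdot,\beta,w)=\sum_{k=1}^nh_k\langle Y,\varphi_k^\beta\rangle_n\varphi_k^\beta,\qquad h_k=\Big[1-\Big(\frac{(k-\beta)_+}{w}\Big)^\beta\Big]_+ .$$

For $\theta\in(0,1]$, let $\bar f_n^\theta$ be the member of this family that minimizes

$$\|Y-f_n(\cdot,\beta,w)\|_n^2+2\sigma^2n^{-1}\sum_kh_k \tag{2}$$

over the integers $1\le\beta\le\theta n$, $1\le w\le n$. Theorem 1 and Lemma 1 of [1] state that $\bar f_n^1$ is a.m. for the design loss, and that the minimax risk has order $n^{-2q/(2q+1)}$.

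The answer involves two quantities. The first measures instability. Put

$$T(\alpha)=\frac2\pi\int_0^\alpha\frac{\sin t}{t}\,\frac{dt}{\sqrt{\sin^2\alpha-\sin^2t}},\qquad 0<\alpha<\frac\pi2 .$$

The substitution $\sin t=\sin\alpha\sin u$ gives $T(\alpha)=\frac2\pi\int_0^{\pi/2}t^{-1}\tan t\,du$, so $T$ increases from $1$ to $\infty$. Let $\alpha(t)$ be its inverse, with $\alpha(t)=0$ for $t\le1$, and define

$$A(\theta)=2\theta\int_0^{1/\theta}\log\big(1+\cos\alpha(t)\big)\,dt. \tag{3}$$

This function is continuous and strictly increasing, and $A(1)=\log4$. We shall see that

$$2\theta\big(1-e^{-\pi(1-\theta)/(2\theta)}\big)\le A(\theta)\le2\theta. \tag{4}$$

The second quantity measures how unlikely the criterion (2) is to choose a nearly interpolating spline. Let $\tau=0.92258\ldots$ be the root in $(0,1)$ of $(2-\tau^2)\operatorname{artanh}\tau=2\tau$. It is unique because the Taylor coefficients of the difference of the two sides change sign once. Put

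$$v(x)=\frac{2-\tau^2}{1-\tau^2x^2},\qquad c_*=\frac12\int_0^1(v-1-\log v)\,dx=0.2190\ldots \tag{5}$$

By the choice of $\tau$, we have $\int_0^1v=2$ and $\int_0^1x^2v=1$. Define $\theta_*$ by $A(\theta_*)=c_*$. By (4), $\theta_*=0.1095\ldots$.

**THEOREM 1.** *In the model (1), fix $q$, $P$, $V$, $\sigma$ and $\theta\in(0,1]$.*

i) *If $\theta<\theta_*$, then $\bar f_n^\theta$ is asymptotically minimax on $\mathcal W$ for the integrated loss.*

ii) *If $\theta>\theta_*$, then, uniformly in $f\in\mathcal W$,*
$$\lim_{n\to\infty}n^{-1}\log\mathbf E_f\|\bar f_n^\theta-f\|^2=A(\theta)-c_*>0 .$$

For $\theta=1$ the base of the exponential is $4e^{-c_*}=3.21\ldots$. We make no claim at $\theta=\theta_*$. The constant $c_*$ exceeds $(1-\log2)/2$ because a spline of high order must also defeat the gradual filters of order one. The function $v$ is the cheapest noise spectrum under which it does so.

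The proof also gives the exact rate of the Runge phenomenon for natural splines.

**THEOREM 2.** *For the knots in (1), if $\beta/n\to\theta\in(0,1]$, then*
$$n^{-1}\log\max_{s\in S_n^\beta}\big(\|s\|^2/\|s\|_n^2\big)\to A(\theta).$$
*The same holds with the uniform norm on $[0,1]$ in place of $\|s\|$.*

The Lebesgue constant is therefore $\exp(nA(\theta)/2+o(n))$. Its growth factor per unit of order passes from $e$, as $\theta\to0$, to the classical value $2$ at $\theta=1$.

**III.** Lemmas 1–4 describe the spline spaces, and Lemmas 5 and 6 describe the selection rule. Throughout, $\sigma=1$ and $n$ is large. The positive constants $C,c$ may depend on fixed parameters, but not on $n,\beta,w,k,f$.

For the spline estimates we move the knots to $1,\dots,n$, so that $[0,1]$ becomes $J=[\frac12,n+\frac12]$, and continue the end polynomials to the whole line. A spline $s$ is identified with its vector of values $y$, and $|y|$ is the Euclidean norm.

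Define the matrix $\Omega$ by $y^T\Omega y=\int(D^\beta s)^2$. Let $\lambda_k$ and $\varphi_k$ be its increasing eigenvalues and unit eigenvectors. Let $Q_k$ be the projection onto the span of $\varphi_{k+1},\dots,\varphi_n$, and put
$$K(\beta,k)=\max\{s(x)^2:\ x\in J,\ |y|\le1,\ Q_ky=0\}.$$

For $\beta=1$ the eigenvectors are the normalized cosines $e_j\propto(\cos(\pi j(i-\frac12)/n))_i$, $0\le j<n$. Put
$$\Lambda(\omega)=\Big(\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-2\beta}\Big)^{-1},\qquad\Omega^\circ=\sum_j\Lambda(\pi j/n)e_je_j^T .$$
On $[0,\pi]$ the function $\Lambda$ is strictly increasing, and $\omega^{2\beta}/3\le\Lambda\le\omega^{2\beta}$.

The form $y^T\Omega^\circ y$ is the least value of $\int_J(D^\beta u)^2$ among interpolants that are even about both ends of $J$. Hence $\Omega\le\Omega^\circ$. The two forms agree when the odd derivatives of $s$ of order less than $\beta$ vanish at both ends, so $\Omega^\circ-\Omega$ has rank at most $\beta$. Consequently

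$$\Lambda(\pi(k-\beta)/n)\le\lambda_{k+1}\le\Lambda(\pi k/n),\qquad\beta\le k<n, \tag{6}$$

$$|Q_ky|^2\le3\big(N/(k-\beta)\big)^{2\beta}|y|^2,\qquad y\in\operatorname{span}(e_0,\dots,e_N),\quad k>\beta. \tag{7}$$

If $p$ is the polynomial equal to $s$ on $[n,\infty)$, Taylor's formula gives

$$|s(i)-p(i)|\le n^{\beta-1/2}(y^T\Omega y)^{1/2}/(\beta-1)!,\qquad1\le i\le n. \tag{8}$$

We also identify a vector $a$ with the polynomial $\sum_ja_jz^{j-1}$. Call $a$ *admissible* if it has degree at most $n$ and is divisible by $(z-1)^\beta$. By Parseval's identity, the squared norm of the functional $u\mapsto\sum a_ju(j)$, relative to $\int_{\mathbb R}(D^\beta u)^2$, is then
$$\mathcal E(a)=\frac1{2\pi}\int_{-\pi}^\pi\frac{|a(e^{i\omega})|^2}{\Lambda(\omega)}\,d\omega .$$
If $\deg a<n$, this equals $\sum_{k>\beta}|\langle a,\varphi_k\rangle|^2/\lambda_k$. Moreover, $|e^{i\omega}-1|^{2\beta}/\Lambda$ is a positive trigonometric polynomial of degree $\beta-1$. Hence the integrand is $|\tilde a(e^{i\omega})|^2$, where $\tilde a$ is $a/(z-1)^\beta$ times a fixed polynomial of degree $\beta-1$.

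**LEMMA 1.** *If $a$ is monic and admissible, $\lambda>0$ and $\lambda\ge\lambda_k$, then*
$$K(\beta,k)\le2\big(|a|^2+\lambda\mathcal E(a)\big).$$
*In particular, $K(\beta,k)\le Ce^{C\beta k/n}$ for $\beta\le k\le n$.*

*Proof.* Put
$$\mathcal K(x)=\sup\Big\{u(x)^2:\ \sum_{i=1}^nu(i)^2+\lambda^{-1}\int(D^\beta u)^2\le1\Big\}.$$
Then $K(\beta,k)\le2\sup_J\mathcal K$. Multiplying by a power of $z$, we may take $\deg a=n$. The Cauchy inequality then gives $\mathcal K(n+1)\le|a|^2+\lambda\mathcal E(a)$. It remains to show that $\mathcal K(x)\le\mathcal K(n+1)$ when $x\in J$ is not a knot.

We use the Bayesian description of splines [14] and their relation to interlacing arrays (cf. [15]). Let $F$ be $\sqrt\lambda$ times $(\beta-1)$-fold integrated Brownian motion, plus a polynomial of degree less than $\beta$ with independent $N(0,R)$ Taylor coefficients. As $R\to\infty$, the conditional variance of $F(x)$ given $F(i)+\xi_i$, $i\le n$, tends to $\mathcal K(x)$.

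Write one plus this variance as a ratio of determinants $\det(I+\mathrm{Cov})$. Expanding in principal minors and applying the Cauchy–Binet formula, we obtain
$$1+\mathcal K(x)=\frac{Z(\{1,\dots,n,x\})}{Z(\{1,\dots,n\})},\qquad Z(X)=\sum_{X_0\subset X,\ \#X_0\ge\beta}\lambda^{\#X_0-\beta}\int M_\beta(X_0,\mathbf t)^2d\mathbf t .$$
Here $\mathbf t$ runs over increasing tuples of length $\#X_0-\beta$. The determinant $M_\beta$ has rows indexed by $x'\in X_0$, with entries $x'^j/j!$ for $j<\beta$, followed by $(x'-t_l)_+^{\beta-1}/(\beta-1)!$.

Write $X_1\prec X_0$ if $X_1$ consists of one point from each gap of $X_0$. Subtraction of consecutive rows gives
$$M_\beta(X_0,\mathbf t)=\int_{X_1\prec X_0}M_{\beta-1}(X_1,\mathbf t)\,dX_1,\qquad M_1(X_0,\mathbf t)=\mathbf 1\{\mathbf t\prec X_0\}.$$
Thus $\int M_\beta^2\,d\mathbf t$ is the volume of the set of pairs of interlacing chains that descend from $X_0$ to a common $\mathbf t$. The increasing piecewise linear map taking $\{1,\dots,n,x\}$ to $\{1,\dots,n+1\}$ has slopes at least one and preserves interlacing. It cannot decrease these volumes, so $\mathcal K(x)\le\mathcal K(n+1)$.

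For the second assertion take $\lambda=(\pi k/n)^{2\beta}$. If $k>n/2$, use $a=(z-1)^\beta$. Otherwise put $m=\lfloor n/k\rfloor$ and
$$\Psi(\omega)=1-\Big(\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\Big)^2\le\min(1,m^2\omega^2/12).$$
We have $\Psi\ge cm^2\omega^2$ for $|\omega|\le2\pi/m$, and $\Psi\ge1-\pi^2/(m\omega)^2$ on the rest of $[-\pi,\pi]$. So the mean of $\log\Psi$ is at least $-C/m$. The monic Fejér–Riesz factor $a_1$ of $\Psi$, with zeros in the closed disc, therefore satisfies $|a_1(e^{i\omega})|^2\le e^{C/m}\Psi$. For $a=a_1^\beta$ we get $|a|^2+\lambda\mathcal E(a)\le4e^{C\beta/m}$, since $\pi^2<12$. ∎

The sharp bounds use logarithmic potentials $\int\log|z-z'|\,d\mu(z')$ of measures on the unit circle. On the circle we regard them as functions of $\omega=\arg z$, and they have mean zero.

Let $\nu_\alpha$ be the equilibrium measure of the arc $|\omega|\le2\alpha$, with $\nu_0$ the unit mass at $\omega=0$. Its potential at $\omega=2\phi\in(0,\pi]$ is $\log\sin\alpha$ for $\phi\le\alpha$, and $\log(\sin\phi+\sqrt{\sin^2\phi-\sin^2\alpha})$ for $\phi>\alpha$. Following the idea of Buyarov and Rakhmanov [16], form the mixture
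$$\mu=\theta\int_1^{1/\theta}\nu_{\alpha(t)}\,dt .$$
It is carried by $|\omega|\le\omega_0=2\alpha(1/\theta)$. Let $U$ be the potential of $\theta\nu_0+\mu$, so that $2U(\pi)=A(\theta)$. Abel inversion of the definition of $T$ gives
$$\int_0^{T(\phi)}\frac{\cos\phi\,dt}{\sqrt{\sin^2\phi-\sin^2\alpha(t)}}=\frac1\phi .$$
Therefore

$$U'=\theta/\omega\ \text{ on }(0,\omega_0),\qquad\tfrac12\cot(\omega/2)\le U'\le\theta/\omega\ \text{ on }(\omega_0,\pi). \tag{9}$$

In particular, $U-\theta\log|\omega|$ equals its maximum $\Gamma$ throughout $|\omega|\le\omega_0$. Put $p_\theta(x)=2\pi xU'(\pi x)$. Integration by parts and the inequality $t\cot t\ge1-4t^2/\pi^2$ on $(0,\pi/2)$ give

$$\int_0^1p_\theta=A(\theta),\qquad\min\{2\theta,\,2(1-x^2)\}\le p_\theta(x)\le2\theta. \tag{10}$$

Also $A(\theta)\ge2\theta\omega_0/\pi\ge2\theta(1-\cos(\omega_0/2))$. Bounding $\sin t/t$ by one and expanding the resulting elliptic integral gives $T(\alpha)\le1-\frac2\pi\log\cos\alpha$. These inequalities prove (4).

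Let $d\in\mathbb R^n$ be the extrapolation vector, defined by $s(n+1)=\langle d,y\rangle$ for all splines of order $\beta$.

**LEMMA 2.** *Write $A=A(\beta/n)$ and $E(M)=M\log(en/M)+\sqrt{n\log n}$. Then:*

i) *$K(\beta,n)\le n^Ce^{nA}$;*

ii) *$|Q_{n-M}e_j|^2\le\exp\{CE(M)-2\beta(1-j/n)^2\}$ for $1\le M\le n-\beta$;*

iii) *if $k\ge\beta\ge cn$ and $n-k=o(n)$, then $|(I-Q_k)d|^2\ge e^{nA-o(n)}$.*

*Proof.* Take $\theta=\beta/n$ in the construction of $U$. Every admissible $a$ satisfies

$$|a(e^{i\omega})|^2\le n\,\mathcal E(a)\,e^{2n(U(\omega)-\Gamma)}. \tag{11}$$

For $|\omega|\le\omega_0$ this follows from $|\tilde a(e^{i\omega})|^2\le n\mathcal E(a)$. The maximum principle, applied to $\log|a/(z-1)^\beta|$ minus the potential of $n\mu$, extends it to the circle. The case $\beta=n$ is immediate.

Next, for monic admissible $a$ and $\log n\le E\le n$,

$$\mathcal E(a)\le e^{2n\Gamma+E}\quad\Longrightarrow\quad\log|a|^2\ge nA-C\sqrt{nE}. \tag{12}$$

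Indeed, $\log|a(e^{i\omega})|^2-2nU$ is at most $2E$ by (11), and it has nonnegative mean by Jensen's formula. Hence it exceeds $-C\sqrt{nE}$ at some point within $\sqrt{E/n}$ of $\pi$. Now apply (9).

Let $a^0$ be the monic admissible polynomial of degree $n$ whose other $n-\beta$ zeros lie at the quantiles of $n\mu$. By Bernstein's inequality, $|a^0(e^{i\omega})|^2/\Lambda$ is at least half its maximum on an arc of length $1/n$. Average its logarithm over this arc. The averaged logarithmic kernel has total variation $O(\log n)$, so replacing the zeros by $n\mu$ costs $O(\log n)$. Thus

$$\mathcal E(a^0)\le n^Ce^{2n\Gamma}. \tag{13}$$

By (11), $|a^0|^2\le n^Ce^{nA}$ and $\lambda_n\le ne^{nA-2n\Gamma}$. Lemma 1 now gives i).

Among polynomials of degree at most $n$, multiplication or division by a factor of degree at most $M$ and Mahler measure one changes $\log|a|$ by at most $CM\log(en/M)$. To see this, write the factor as a product of terms $1-\zeta z$ and $z-\zeta$ with $|\zeta|\le1$. The coefficients of $\prod(1-\zeta z)^{-1}$ are dominated by those of $(1-z)^{-M}$, and the first $n+1$ of these sum to $\binom{n+M}M$. The terms $z-\zeta$ are treated by reversing the coefficients. Applied to $\tilde a$, the same argument bounds the change in $\log\mathcal E(a)$.

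Remove $M$ of the quantile zeros from $a^0$, and multiply by an arbitrary polynomial of degree less than $M$. This gives an $M$-dimensional space of admissible polynomials of degree less than $n$. Bounding $|a|^2/\mathcal E(a)$ on this space by (12) and (13), we find

$$\lambda_{n-M+1}\ge\exp\{nA-2n\Gamma-CE(M)\}. \tag{14}$$

For a unit vector $a$ in the range of $Q_{n-M}$, (11) and (14) give
$$|a(e^{i\omega})|^2\le\exp\{CE(M)-2n(U(\pi)-U(\omega))\}.$$
Since $U'\ge\frac\theta2\cot(\omega/2)$, we have $U(\pi)-U(\omega)\ge\theta(\pi-\omega)^2/8$. Finally, $|\langle a,e_j\rangle|\le|a(e^{i\pi j/n})|$, which proves ii).

The polynomial $a^*=z^n-d(z)$ minimizes $\mathcal E$ among monic admissible polynomials of degree $n$. Indeed, let $s$ be the natural interpolant of $u$. The functional of $a^*$ at $u$ equals that of any other such polynomial at $u-s$, and $\int(D^\beta(u-s))^2\le\int(D^\beta u)^2$.

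So $a^*$ satisfies (13), and $|d|^2\le n^Ce^{nA}$ by (11). By (14), $\mathcal E(Q_kd)\le e^{2n\Gamma+o(n)}$. Applying (12) to $a^*+Q_kd=z^n-(I-Q_k)d$ proves iii). ∎

The point $n+1$ lies outside $J$. The next lemma carries a large value there back into the interval.

**LEMMA 3.** *If $|y|\le n$ and $|s(n+1)|\ge1$, then $\int_Js^2\ge e^{-o(n)}s(n+1)^2$, uniformly in $\beta$ and $s$.*

*Proof.* By (6) and (8), the end polynomial $p$ is bounded by $e^{Cn}$ at $1,\dots,n$. Lagrange's formula gives such a bound on the disc $|z-n|\le n$. Slit this disc along $[n,n+\frac12]$. The outer circle then has harmonic measure $O(1/\log n)$ at $n+1$. By the two-constants theorem, the maximum of $|p|$ on the slit is at least $e^{-o(n)}|p(n+1)|$. This maximum is at most $Cn$ times the $L_2$ norm of $p$ on the slit. ∎

*Proof of Theorem 2.* The upper bound is Lemma 2 i). For the lower bound, take $y=d/|d|$ and apply Lemma 2 iii) with $k=n$, followed by Lemma 3. ∎

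We now relate the instability of a truncated spline space to the frequencies it contains.

**LEMMA 4.** *Let $\beta\le k\le n$, $\beta/n\to\theta\in[0,1]$ and $k/n\to\kappa$. Along a subsequence, the measures with masses $n^{-1}|Q_ke_j|^2$ at the points $j/n$ converge weakly to $r(x)\,dx$, where $r$ is nondecreasing and $0\le r\le1$.*

*If $\theta=0$, then $r=\mathbf 1_{(\kappa,1]}$. If $\theta>0$, there is $x_0\in(0,1]$ such that $r=0$ on $[0,x_0)$ and, along the same subsequence,*
$$\limsup n^{-1}\log K(\beta,k)\le\int_0^{x_0}p_\theta(x)\,dx. \tag{15}$$

*Proof.* If $\kappa=1$, take $r=0$ and $x_0=1$, and use Lemma 2 i). Assume from now on that $\kappa<1$.

For $\theta=0$ it suffices to show that $\sum_{j\le xn}|Q_ke_j|^2=o(n)$ when $x<\kappa$. If $\beta\to\infty$, this follows from (7). If $\beta$ is fixed, then $\lambda_{k+1}-\Lambda(\pi j/n)\ge c$ by (6). Hence $|Q_ke_j|\le C|(\Omega-\Omega^\circ)e_j|$, and the sum is bounded.

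Let $\theta>0$. By (8), $\lambda_{\beta+1}\ge((\beta-1)!)^2n^{-2\beta}$. In view of (6), we may assume that $\lambda_{k+1}^{1/(2\beta)}\to\rho\in(0,\pi)$.

We use two known facts. Suppose that positive continuous weights $w_N$ on the circle satisfy $N^{-1}\log w_N\to2\psi$ uniformly.

- There is a unique probability measure with continuous potential such that the potential plus $\psi$ attains its maximum over the circle at every point of the support [17, Chap. I].
- This measure is the weak limit of $N^{-1}\sum_j|p_j|^2w_N\,d\omega$, where $(p_j)$ is an orthonormal basis of the polynomials of degree less than $N$ in $L_2(w_Nd\omega)$.

The measure in the second fact is the mean eigenvalue distribution of a unitary ensemble. Its convergence follows from the large deviation theorem of [18], whose speed $N^2$ is insensitive to the factors $e^{o(N)}$ in the weights.

Take $N=n-\beta$ and the weights $|e^{i\omega}-1|^{2\beta}(1+\lambda/\Lambda)$, with $\lambda=n^{\pm1}\lambda_{k+1}$. For both signs we obtain the same even measure, which we rescale to a measure $\tilde\mu$ of mass $1-\theta$. The potential $\tilde U$ of $\theta\nu_0+\tilde\mu$ satisfies

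$$\tilde U(\omega)+\theta\log_+(\rho/|\omega|)\le\tilde\Gamma,\qquad|\omega|\le\pi, \tag{16}$$

for a constant $\tilde\Gamma$, with equality on the support of $\tilde\mu$.

The polynomials $(\lambda_j/(\lambda+\lambda_j))^{1/2}\varphi_j$, $j>\beta$, are orthonormal for $|a|^2+\lambda\mathcal E(a)$. Also $(1+\lambda/\Lambda)^{-1}\to\mathbf 1\{|\omega|>\rho\}$ locally uniformly off $\pm\rho$, and $\tilde\mu$ has no atoms. Hence
$$\frac1{2\pi n}\sum_{j>\beta}\frac{\lambda_j}{\lambda+\lambda_j}|\varphi_j(e^{i\omega})|^2d\omega\ \longrightarrow\ \tilde\mu\big|_{\{|\omega|>\rho\}} .$$
The two choices of $\lambda$ enclose $\mathbf 1\{j>k\}$ between the corresponding coefficients, up to $1/n$. So the sum over $j>k$ with unit coefficients has the same limit.

For an even trigonometric polynomial $\Psi$, the matrix $\sum\Psi(\pi j/n)e_je_j^T$ differs from the Toeplitz matrix of $\Psi$ by a matrix of bounded rank and norm. Thus $r(x)dx$ is the image of the last limit under $x=|\omega|/\pi$. Its mass is $1-\kappa>0$, and $r\le1$ because $|Q_ke_j|\le1$.

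A potential is strictly concave in $\omega$ on every gap of the support. The logarithm of the limiting weight is concave on each of the arcs $[-\rho,\rho]$ and $[\rho,2\pi-\rho]$. Hence the support of $\tilde\mu$ meets these arcs in intervals $[-\omega_1,\omega_1]$ and $[\omega_2,2\pi-\omega_2]$. If the first is empty, put $\omega_1=0$.

On $(\omega_1,\omega_2)$ the function $\tilde U-\theta\log\omega$ is concave. It is nonincreasing by (16), or by evenness if the first interval is empty. Therefore

$$\tilde U'=\theta/\omega\ \text{on }(0,\omega_1),\qquad\tilde U'\le\theta/\omega\ \text{on }(\omega_1,\omega_2),\qquad\tilde U=\tilde\Gamma\ \text{on }[\omega_2,\pi]. \tag{17}$$

Fourier inversion shows the following. If a signed measure of total mass $m$ has a potential $\Phi$ that equals a constant $\Phi_0$ on an open arc, then its density on that arc is

$$\frac m{2\pi}-\frac1{4\pi^2}\int_{-\pi}^\pi\frac{\Phi_0-\Phi(t)}{\sin^2((\omega-t)/2)}\,dt. \tag{18}$$

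Since $\tilde U\le\tilde\Gamma$, the density of $\tilde\mu$ on $(\omega_2,2\pi-\omega_2)$ is concave. It is also symmetric about $\pi$. So $r$ is nondecreasing and vanishes below $x_0=\omega_2/\pi$.

Repeat the construction of $a^0$ with $\tilde\mu$ in place of $\mu$. The same averaging argument gives $|a|^2+\lambda_{k+1}\mathcal E(a)\le e^{2n\tilde\Gamma+o(n)}$. Since $\tilde U$ has mean zero, $\tilde\Gamma=\pi^{-1}\int_0^{\omega_2}\omega\tilde U'\,d\omega$. By Lemma 1, (15) will follow if $\Delta=U-\tilde U$ is nondecreasing on $(0,\omega_2)$.

On $(0,\omega_0)$ this follows from (9) and (17). Now $\Delta$ is the potential of $\mu-\tilde\mu$, so it is superharmonic on the sphere off the arc $|\omega|\le\omega_0$. Its minimum is therefore attained at $\omega=0$. Since $\Delta'\le0$ on $(0,\omega_1)$, it equals this minimum for $|\omega|\le\omega_1$. By (18), $\mu\ge\tilde\mu$ there, and in particular $\omega_1\le\omega_0$. For $\omega_0<\omega<\omega_2$ we have
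$$\Delta'(\omega)=\int\frac{\sin\omega}{2(\cos t-\cos\omega)}\,d(\mu-\tilde\mu)(t)\ge0,$$
because the kernel and the measure are both nonnegative for $|t|<\omega$ and both nonpositive for $|t|>\omega$. ∎

We turn to the selection rule. For a pair $(\beta,w)$, let $H=\sum h_j\varphi_j\varphi_j^T$, $G=I-H$ and $k=\min(n,\beta+w)$. Minimizing (2) is the same as minimizing
$$l(\beta,w)=|GY|^2-2\operatorname{tr}G .$$
Note that

$$G^2\ge Q_k,\qquad\operatorname{tr}G\le\operatorname{tr}Q_k+n/\beta+1. \tag{19}$$

On $[0,1]$ we have $\big|\|u\|-\|u\|_n\big|\le\|u'\|/n$, and $\|f'\|\le C$ on $\mathcal W$. By Jackson's theorem on simultaneous approximation, there is therefore a polynomial $f_\beta$ of degree less than $\beta$ with

$$\|f-f_\beta\|_n\le C/\beta,\qquad\|f_\beta'\|\le C. \tag{20}$$

Writing $f$ also for the vector of its values, we get $|Gf|\le C\sqrt n/\beta$. Put
$$\Pi(\beta,w)=\sup_{f\in\mathcal W}\mathbf P_f\Big\{l(\beta,w)\le\min_{w'\le n}l(1,w')\Big\}.$$
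For every $\theta$, this bounds the probability that $(\beta,w)$ is selected.

**LEMMA 5.** i) *If $k\ge n^{0.4}$, then $\Pi(\beta,w)\le e^{-ck}$.*

ii) *Along a subsequence as in Lemma 4, with $\theta>0$,*
$$\Pi(\beta,w)\le\exp\{-n\min(c_*,\,0.227x_0)+o(n)\}.$$

*Proof.* Let $G_0$ correspond to the pair $(1,\lceil n^{1/3}\rceil)$. Then $n-\operatorname{tr}G_0\le Cn^{1/3}$. Also $|G_0f|^2\le Cn^{1/3}$, since $\sum j^2\langle f,e_j\rangle^2\le Cn\|f'\|^2$. If $(\beta,w)$ is at least as good as this pair, then

$$\big[\xi^T(I-G^2)\xi-\operatorname{tr}(I-G^2)\big]+2\langle G_0^2f,\xi\rangle-\big[|Gf|^2+2\langle G^2f,\xi\rangle\big]\ge\operatorname{tr}H^2-Cn^{1/3}. \tag{21}$$

Here $\operatorname{tr}H^2\ge k/8$, and $I-G^2$ has rank at most $k$ and norm at most one. By the Gaussian and chi-square tail bounds, each of the three signed terms on the left exceeds $k/40$ with probability at most $e^{-ck}$. This proves i).

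For ii), let $G_1$ correspond to $(1,\lceil Wn\rceil)$, where $0<W\le1$. Add the comparisons with $G_0$ and $G_1$, using weights $u_0,u_1\ge0$ with sum $u<1$. Except with probability $\exp(-cn^{1.2})$ we have $|\xi|\le n^{0.6}$, and then the terms involving $f$ are $o(n)$. By (19), the event implies
$$\xi^T(u_0I+u_1G_1^2-uQ_k)\xi\ge2(u_0n+u_1\operatorname{tr}G_1-u\operatorname{tr}Q_k)-o(n).$$
Put $B=(1-u_0)I-u_1G_1^2$. Chernoff's inequality gives
$$-\log\Pi\ge u_0n+u_1\operatorname{tr}G_1-u\operatorname{tr}Q_k+\tfrac12\log\det(B+uQ_k)-o(n).$$
Jensen's inequality, in an eigenbasis of the compression of $B^{-1}$ to the range of $Q_k$, yields
$$\log\det(B+uQ_k)\ge\log\det B+\operatorname{tr}\big[Q_k\log(I+uB^{-1})\big].$$
Since $B$ is diagonal in the basis $(e_j)$, we obtain

$$\liminf\,(-n^{-1}\log\Pi)\ge\int_0^1\big[\psi(g)+r\,\chi(g)\big]dx,\qquad g=\min(1,x/W), \tag{22}$$

where
$$\psi(g)=u_0+u_1g+\tfrac12\log(1-u_0-u_1g^2),\qquad\chi(g)=\tfrac12\log\Big(1+\frac u{1-u_0-u_1g^2}\Big)-u .$$
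Both $\chi$ and $\psi+\chi$ are increasing, and $(\psi+\chi)(1)=0$.

If $x_0\ge0.87$, take $W=1$ and choose the weights so that $1-u_0-u_1x^2=1/v(x)$. Then $2u_0+u_1=1$ and $\int_0^1\psi=c_*$, while
$$\chi(x)=\tfrac12\log\Big(1+\frac1{1-\tau^2x^2}\Big)-\frac1{2-\tau^2}.$$
We have $\chi(0.87)>-0.21$ and $\chi(0.962)>0$. So the right side of (22) is at least $c_*-0.21(0.962-x_0)_+$, which is at least $\min(c_*,0.227x_0)$.

If $x_0<0.87$, take $W=x_0/0.87$, $u_0=0.2$ and $u_1=0.59$. Then $\chi\le\chi(1)<0$. Elementary integration gives $\int_0^{0.87}\psi=0.2002\ldots$, and $(\psi+\chi)(0.87)>-0.01$. So the right side of (22) is at least
$$W\Big[\int_0^{0.87}\psi+\int_{0.87}^1(\psi+\chi)\Big]\ge\frac{0.2-0.0013}{0.87}\,x_0>0.227x_0 .\qquad∎$$

For the lower bound we must make the rule choose a nearly interpolating spline of nearly the largest permitted order. We do this by creating a step in the noise spectrum. A filter of high order can follow the step more closely than any filter of substantially lower order.

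**LEMMA 6.** *Fix $0<\theta'<\theta\le1$ and $\varepsilon>0$. There is a matrix $\Sigma\ge n^{-2}I$ with $\operatorname{tr}\Sigma\le Cn$ such that $\tilde{\mathbf P}=N(f,\Sigma)$ has the following properties.*

i) *Its Kullback divergence from $\mathbf P_f$ is at most $(c_*+\varepsilon+o(1))n$.*

ii) *With $\tilde{\mathbf P}$-probability tending to one, uniformly in $f\in\mathcal W$, the pair defining $\bar f_n^\theta$ satisfies $\beta>\theta'n$ and $\operatorname{tr}G<n^{0.6}$.*

*Proof.* Fix $\theta''\in(\theta',\theta)$, and put $b=\lfloor\theta''n\rfloor$, $m=\lceil n^{0.55}\rceil$ and $L=n^{0.01}$. Let $\Sigma_0=\sum v(j/n)e_je_j^T$. Obtain $\Sigma_1$ from $(1+\varepsilon)\Sigma_0$ by raising the eigenvalues with $j>n-n^{0.95}$ to $L$. With $Q_{n-m}$ taken for the order $b$, put
$$S=I-(1-n^{-1})Q_{n-m},\qquad\Sigma=S\Sigma_1S .$$
Then $\operatorname{tr}\Sigma\le\operatorname{tr}\Sigma_1$ and $\det\Sigma=n^{-2m}\det\Sigma_1$. The divergence equals $\frac12(\operatorname{tr}\Sigma-n-\log\det\Sigma)$, so i) follows from (5).

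By Anderson's inequality, we may take $f=0$ when bounding lower tails of $|GY|^2$. Write $t=\operatorname{tr}G$, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $G$.

*Step 1: pairs with $t\ge n^{0.6}$.* We claim that, uniformly over these pairs,

$$\operatorname{tr}(G^2\Sigma_0)\ge(2-o(1))\,t. \tag{23}$$

Passing to subsequences leaves three cases.

Suppose first that $\beta$ is fixed and $w/n\to W$. Then $t\ge cn$. As $G^2$ is a mixture of the projections $Q_j$, Lemma 4 and $\int v=2$ give
$$\frac{\operatorname{tr}(G^2\Sigma_0)-2t}n\to W\int_0^1\big[2(1-x^\beta)-(1-x^{2\beta})v(Wx)\big]dx\ge W\int_0^1x^{2\beta}(v(x)-4x)\,dx .$$
The convex function $v-4x$ is orthogonal to $1$ and $x^2$, so its sign pattern is $+,-,+$. Subtract from $x^{2\beta}$ the combination of $1$ and $x^2$ that agrees with it at the two sign changes. The difference has the same pattern or vanishes. Hence the last integral is nonnegative.

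Suppose next that $\beta\to\infty$ and $t\ge cn$. Since $r$ and $v$ are nondecreasing, $\int rv\ge2\int r$. Now (23) follows from (19).

Suppose finally that $\beta\to\infty$ and $t=o(n)$. If $w\le n-\beta$, comparison of sums with integrals gives $\operatorname{tr}G^2\ge(t-1)/2$. If $w>n-\beta$, then (19) forces $\beta\le2n^{0.4}$, so $G$ is $1-o(1)$ times the matrix for $w=n-\beta$. In both cases $\operatorname{tr}G^2\ge(\frac12-o(1))t$.

Put $M=\min(n-\beta,\lceil\sqrt{tn}\rceil)$. Since $\gamma_j\le t/j$, we have $\sum_{j>M}\gamma_j^2=o(t)$. On the range of $Q_{n-M}$, the form $\Sigma_0$ is at least $v(1)-o(1)$. This follows from (7) if $\beta=o(n)$, and from Lemma 2 ii) if $\beta\ge cn$. Since $v(1)>4$, (23) is proved.

The matrix $\Sigma-\Sigma_1$ has rank at most $2m$ and norm at most $L$. Hence $\operatorname{tr}(G^2\Sigma)\ge(2+\varepsilon)t$. As $\Sigma\le LI$, the lower tail bound for Gaussian quadratic forms gives $\tilde{\mathbf P}\{|GY|^2\le2t\}\le e^{-ct/L}$. With probability tending to one, all these pairs have $l>0$.

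*Step 2: a good pair of order $b$.* Put $\zeta'=(1-\theta')/\theta'$. Choose $\eta>0$ so small that
$$\zeta_1=(1-7\eta)\zeta'>(1-\theta'')/\theta''.$$
Let $i=\lceil\frac{n-b}{2b}\log L\rceil$ and $w=n-b-m+i$. For the pair $(b,w)$ we have $t\ge m-i$ and
$$\gamma_{m+1+j}\le L^{-1/2}e^{-jb/(n-b)},\qquad j\ge0 .$$
Therefore $\tilde{\mathbf E}|GY|^2\le|Gf|^2+L\operatorname{tr}(G^2S^2)\le C$. With probability tending to one,

$$l(b,w)\le-2m+\zeta_1\log L<0. \tag{24}$$

*Step 3: pairs with $\beta\le\theta'n$ and $t<n^{0.6}$.* Here $\beta\ge n^{0.3}$, since otherwise $t\ge cn/\beta>n^{0.6}$. Put $M=\lceil n^{0.61}\rceil$.

Unit vectors in the range of $Q_{n-M}$ have all but $o(1)$ of their squared norm on the $e_j$ with $j>n-n^{0.95}$. This follows from (7) for $\beta\le n^{0.9}$, and from Lemma 2 ii) otherwise. So for $j\le M$, the $j$th singular value of $G\Sigma_1^{1/2}$ is at least $\gamma_j\sqrt{L/2}$. Inserting $S$ is a perturbation of rank at most $m$.

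Put $\zeta=(n-\beta)/\beta\ge\zeta'$. The definition of the filter gives

$$\gamma_{j+1}\le e^{-1/\zeta}\gamma_j\ \text{ if }\gamma_j<1,\qquad\gamma_{j+1}\ge e^{-(1+o(1))/\zeta}\gamma_j\ \text{ if }j\le M. \tag{25}$$

Suppose that $\gamma_m\ge L^{\eta-1/2}$. Let $N$ be the number of $j>m$ with $\gamma_j\ge L^{\eta/2-1/2}$. Then $m+N\le t\sqrt L<M$. By (25), $N\ge c\zeta\log L$ and $t\le m+N+1+\zeta\le m+2N$. Such a pair can reach the level (24) only if $|GY|^2\le CN$. But $|GY|^2$ stochastically dominates $\frac12L^\eta\chi_N^2$. The probability is thus at most $(CL^{-\eta})^{N/2}\le n^{-3}$, and there are at most $n^2$ pairs.

Suppose instead that $\gamma_m<L^{\eta-1/2}$. Since $\gamma_m\ge(1-(\beta+m)/n)^\beta$, we get $n/\beta\le C(\beta+m)$. As $m^2\ge n$, this implies $\zeta\le Cm$. Put
$$i_0=\min\{m,\lfloor(\tfrac12-2\eta)\zeta\log L\rfloor\}.$$
By (25), $\gamma_{m-i_0+1}\le L^{-\eta/2}$. Hence
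$$t\le m-i_0+(1+\zeta)L^{-\eta/2}\le m-(\tfrac12-3\eta)\zeta'\log L .$$
So $l\ge-2t$ lies above the level (24) for all $Y$. The three steps prove ii). ∎

*Proof of Theorem 1.* We begin with the lower bound in ii), working under the measure $\tilde{\mathbf P}$ of Lemma 6. For a fixed pair, the fitted value at $n+1$ is $\langle Hd,Y\rangle$. It is Gaussian with variance at least $n^{-2}|Hd|^2$. With probability $1-O(1/n)$, its modulus is at least $n^{-4}|Hd|$ for all pairs at once, and $|Y|\le n$.

If $\beta>\theta'n$ and $\operatorname{tr}G<n^{0.6}$, then $h_j\ge\frac12$ for $j\le\max(\beta,n-2n^{0.6})$. Lemma 2 iii) gives $|Hd|^2\ge e^{nA(\theta')-o(n)}$. By Lemmas 3 and 6, there is an event $\mathcal A$ with $\tilde{\mathbf P}(\mathcal A)\to1$ on which
$$\|\bar f_n^\theta-f\|^2\ge e^{nA(\theta')-o(n)}.$$
The entropy inequality
$$\tilde{\mathbf P}(\mathcal A)\log\big(1/\mathbf P_f(\mathcal A)\big)\le\mathrm{KL}(\tilde{\mathbf P},\mathbf P_f)+\log2$$
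gives $\mathbf P_f(\mathcal A)\ge e^{-(c_*+\varepsilon+o(1))n}$. Letting $\theta'\uparrow\theta$ and $\varepsilon\downarrow0$ proves the lower bound.

For the upper bounds, consider first the pairs with $k\ge n^{0.4}$. When such a pair is selected, $\|\bar f_n^\theta\|^2\le K(\beta,k)|Y|^2$. Since $K\le e^{Cn}$, the event $|Y|>n$ contributes at most $e^{-cn^2}$ to the risk. The remaining contribution is at most
$$n^C\max K(\beta,k)\,\Pi(\beta,w).$$
For $\beta\le\delta n$, with $\delta$ small and fixed, this is at most $\exp(-cn^{0.4})$ by Lemmas 1 and 5 i).

For larger $\beta$, take a maximizing pair for each $n$. Pass to a subsequence that attains the upper limit of $n^{-1}\log(K\Pi)$ and to which Lemma 4 applies, with $\beta/n\to\vartheta\in[\delta,\theta]$. By Lemmas 4 and 5 ii), this upper limit is at most
$$\Xi=\int_0^{x_0}p_\vartheta-\min(c_*,\,0.227x_0).$$
We claim that either $\Xi<0$ or $\Xi\le A(\vartheta)-c_*$. If $0.227x_0\ge c_*$, the second alternative holds by (10). If $0.227x_0<c_*$ and $2\vartheta<0.227$, the first holds. In the remaining case, (10) gives
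$$\int_{x_0}^1p_\vartheta\ge\int_{x_0}^1\min\{0.227,\,2(1-x^2)\}\,dx\ge0.227(1-x_0)-0.007\ge c_*-0.227x_0,$$
which is the second alternative again.

Thus the pairs with $k\ge n^{0.4}$ contribute at most $\exp(-cn^{0.4})$ if $\theta<\theta_*$. They contribute at most $\exp\{n(A(\theta)-c_*)+o(n)\}$ if $\theta>\theta_*$.

Now let $k<n^{0.4}$, and return to the interval $[0,1]$. By (6), every $s$ in the span of $\varphi_1^\beta,\dots,\varphi_k^\beta$ satisfies $\|D^\beta s\|\le(\pi k)^\beta\|s\|_n$. Divide $[0,1]$ into equal intervals of length $h$ between $\beta/(2e\pi k)$ and $\beta/(e\pi k)$. Let $p$ be the piecewise Taylor polynomial of $s$ of degree $\beta-1$. Then
$$\|s-p\|\le\frac{h^\beta}{\beta!}\|D^\beta s\|\le\|s\|_n,\qquad\|s'-p'\|\le\frac\beta h\|s\|_n .$$
Markov's inequality in $L_2$ gives $\|p'\|\le C\beta^2h^{-1}\|p\|$. Hence $\|s'\|\le C\beta k(\|s\|+\|s\|_n)$. Since $\|s\|\le\|s\|_n+\|s'\|/n$ and $\beta k=o(n)$, we conclude that
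$$\|s'\|\le C\beta k\|s\|_n .$$
Applying this to $s-f_\beta$ and using (20), we obtain

$$\|s-f\|\le\|s-f\|_n+\|s'-f'\|/n\le(1+Cn^{-0.2})\|s-f\|_n+Cn^{-0.6}. \tag{26}$$

The design loss of $\bar f_n^\theta$ has bounded moments, because $|HY|\le|Y|$. So these pairs contribute $O(1)$, which completes the proof of ii).

Let $\theta<\theta_*$. By Lemma 5 i), $\bar f_n^\theta=\bar f_n^1$ outside an event of probability $\exp(-cn^{0.4})$. Let $R_n$ be the minimax design risk. The theorem of Golubev and Nussbaum quoted in II, together with (26) and $n^{-1.2}=o(R_n)$, gives
$$\sup_{f\in\mathcal W}\mathbf E_f\|\bar f_n^\theta-f\|^2\le(1+o(1))R_n .$$
Conversely, the averages of any estimate $\hat f$ over the cells $((i-1)/n,i/n)$ define an estimate $\check f$ with $\|\check f-f\|_n\le\|\hat f-f\|+C/n$. So the minimax integrated risk is at least $(1-o(1))R_n$. This proves i). ∎
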